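\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\paragraph{Proof}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Short proofs for the distortion measure\\ of a Self Organizing Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
We give short, self-contained proofs of Rynkiewicz's two results on the distortion of a Kohonen map: the strong consistency of its almost minimizers, and the formula for its gradient. Consistency follows from one explicit truncation, which makes the loss continuous. The gradient follows from the fundamental theorem of calculus, applied along parallel lines to a single moving half-space. Both results are obtained under slightly weaker assumptions than the original ones. For a string of three units with a positive continuous density, we deduce that in every dimension no equilibrium of the SOM algorithm with distinct centroids minimizes the distortion.
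\end{abstract}
\hrule
\paragraph*{keywords} Self Organizing Map, distortion measure, strong consistency, uniform law of large numbers, Voronoi tessellation, Leibniz rule.

\section{Introduction}

The distortion of a Kohonen map charges each observation for its squared distances to the winning centroid and to the neighbors of the winner on the grid. This charge jumps when the winner changes. The empirical distortion is therefore discontinuous, and the theoretical distortion cannot be differentiated under the integral sign. It has long been known that the SOM algorithm is not a gradient descent of the latter (see Erwin et al.\ \cite{Erwin}).

Rynkiewicz \cite{Ryn05,Ryn} described the situation by two results. The maps which almost minimize the empirical distortion converge almost surely to the set of theoretical minimizers. The gradient of the theoretical distortion is the sum of a term which vanishes at the equilibria of the algorithm and of a term carried by the faces of the Voronoi cells. His proof of the first result rests on an estimate for the volume of the points which change cells. His proof of the second quotes from Fort and Pag\`es \cite{Fort} the derivative of an integral over a cell.

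We prove both results in full, using only the ordinary strong law of large numbers and elementary analysis. First we obtain consistency (Theorem \ref{th:cons}), with no geometric estimate. Next we obtain the gradient (Theorem \ref{th:grad}), including a short proof of the formula of Fort and Pag\`es. Last, we extend the three-unit example of \cite{Ryn} to all dimensions. The two theorems are Rynkiewicz's, and our contribution is the economy of the proofs. Sections \ref{sec:cons} and \ref{sec:grad} each begin with the closest earlier arguments and with what we borrow from them.

\section{Distortion measure}

The observations $\omega_1,\omega_2,\dots$ are i.i.d.\ with law $P$ on $Q:=[0,1]^d$, and $P_n$ is the empirical measure of the first $n$ of them. We suppose that \emph{every hyperplane has $P$-measure zero}. This covers the bounded densities considered in \cite{Ryn}.

\begin{definition}
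The units form a finite set $I\subset\mathbb{Z}^e$. The neighborhood function $\Lambda:I-I\to[0,1]$ is even, with $\Lambda(0)=1$. A map is a family of centroids $x=(x_i)_{i\in I}\in(\R^d)^I$. For $\delta>0$, put
\[
D:=\{x\in Q^I: x_i\neq x_k\text{ for }i\neq k\},\qquad
D^\delta:=\{x\in Q^I:\norm{x_i-x_k}\geq\delta\text{ for }i\neq k\}.
\]
We fix $\delta$ such that the compact set $D^\delta$ is not empty.
\end{definition}

\begin{definition}
Let $x$ have distinct centroids. The Voronoi cell $C_k(x)$ is the set of $\omega\in Q$ whose nearest centroid is $x_k$, ties being broken by the lexicographic order. For $i\neq k$, the bisector $M^{ik}_x$ is the hyperplane $\{\omega\in\R^d:\norm{\omega-x_i}=\norm{\omega-x_k}\}$. The face $F^{ik}_x\subset M^{ik}_x$ is the set of $\omega\in Q$ for which $x_i$ and $x_k$ are both nearest centroids.
\end{definition}

\begin{definition}
The loss $g$ is given by
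\[
g(x,\omega):=h_k(x,\omega)\ \text{ for }\omega\in C_k(x),\qquad\text{where}\quad
h_k(x,\omega):=\frac12\sum_{j\in I}\Lambda(k-j)\norm{x_j-\omega}^2 .
\]
The empirical and theoretical distortions are
\[
V_n(x):=\int g(x,\omega)\,dP_n(\omega),\qquad V(x):=\int g(x,\omega)\,dP(\omega).
\]
\end{definition}

On $D\times Q$ we have $0\leq g\leq K:=d|I|/2$. If $\omega$ lies on no bisector of $x$, the winner is constant near $(x,\omega)$, so $g$ is continuous at $(x,\omega)$. In particular $V$ is continuous on $D$, by dominated convergence.

\section{Consistency of the almost minimizers}\label{sec:cons}

The proof in \cite{Ryn05,Ryn} follows Pollard \cite{Pollard}. It brackets the loss between its infimum and its supremum over a small set of maps, and bounds the size of the bracket by a volume estimate. The classical method of Wald \cite{Wald}, in the form given by Tauchen \cite{Tauchen}, can replace that estimate by dominated convergence, but it keeps the local envelopes and a finite covering by them.

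We use instead one explicit continuous minorant of the loss. The principle is not new: continuous minorants are the usual way to prove the portmanteau theorem, and the almost sure weak convergence of $P_n$ is due to Varadarajan \cite{Var}. Lepetz et al.\ \cite{Lepetz} also cut off the loss near the boundaries of the cells, for a different purpose.

\subsection{Uniform law of large numbers}

Apply the strong law to the countably many monomials, whose span is dense in the continuous functions on $Q$. We find that, almost surely,
\begin{equation}\label{eq:weak}
\int\phi\,dP_n\longrightarrow\int\phi\,dP\qquad\text{for every continuous }\phi:Q\to\R .
\end{equation}
The rest of this section is deterministic.

\begin{lemma}\label{lem:conv}
Assume \eqref{eq:weak}. If $x^n\to x$ in $D^\delta$ along a subsequence, then $V_n(x^n)\to V(x)$ along that subsequence.
\end{lemma}

\begin{proof}
For $L>0$, set
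\[
g_L:=\min(g,L\gamma),\qquad\text{where}\quad
\gamma(y,\omega):=\prod_{i\neq k}\bigl|\,\norm{\omega-y_i}-\norm{\omega-y_k}\,\bigr| .
\]
The function $\gamma$ is continuous, and vanishes exactly when $\omega$ is on a bisector of $y$. Where $\gamma>0$, the function $g_L$ is continuous because $g$ is. Where $\gamma=0$, it is continuous because $0\leq g_L\leq L\gamma$. So $g_L$ is uniformly continuous on the compact set $D^\delta\times Q$, and $g_L(x^n,\cdot)\to g_L(x,\cdot)$ uniformly. By \eqref{eq:weak},
\[
\liminf V_n(x^n)\geq\lim\int g_L(x^n,\omega)\,dP_n(\omega)=\int g_L(x,\omega)\,dP(\omega).
\]
As $L\to\infty$, the right side increases to $V(x)$, since the bisectors of $x$ are $P$-null. The same argument with $K-g$ in place of $g$ gives $\limsup V_n(x^n)\leq V(x)$.
\end{proof}

The lemma contains the uniform law of \cite{Ryn}, namely $\sup_{D^\delta}|V_n-V|\to0$ almost surely. Indeed, if this convergence failed under \eqref{eq:weak}, compactness would give a subsequence $x^n\to x$ with $|V_n(x^n)-V(x^n)|$ bounded away from $0$, although both terms tend to $V(x)$.

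\subsection{Consistency}

Let $\beta(n)>0$ tend to infinity, and put
\[
\bar\chi_n^\beta:=\Bigl\{x\in D^\delta: V_n(x)<\inf_{D^\delta}V_n+\frac1{\beta(n)}\Bigr\},\qquad
\bar\chi:=\arg\min_{D^\delta}V .
\]

\begin{theorem}\label{th:cons}
Almost surely, every neighborhood $\mathcal N$ of $\bar\chi$ contains $\bar\chi_n^\beta$ for all large $n$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:weak}, and take $\mathcal N$ open. If the claim fails, there is a subsequence of maps $x^n\in\bar\chi_n^\beta\setminus\mathcal N$ which converges to some $x\in D^\delta\setminus\mathcal N$. For each $y\in D^\delta$, Lemma \ref{lem:conv} gives
\[
V(x)=\lim V_n(x^n)\leq\lim\Bigl(V_n(y)+\frac1{\beta(n)}\Bigr)=V(y).
\]
Hence $x\in\bar\chi\subset\mathcal N$, a contradiction.
\end{proof}

\section{Equilibria of the SOM algorithm and minima of the distortion}\label{sec:grad}

The difficulty in computing the gradient of $V$ is to differentiate an integral over a moving cell. The formula for this, Lemma \ref{lem:cell} below, is the one that \cite{Ryn} quotes from Fort and Pag\`es \cite{Fort}. Versions of it have since been proved for other kinds of cells. De Gournay, Kahn and Lebrat \cite{GKL} transport the cell by a flow which is cut off near the corners, and assume a Sobolev density. Birgin, Laurain and Menezes \cite{BLM} construct bi-Lipschitz maps between planar cells.

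The most elementary proof that we know, and the closest to ours, is that of Ruan \cite[Lemma 2.1]{Ruan}, for the masses and first moments of Laguerre cells under a strongly log-concave density. Like ours, it integrates along lines and discards the intersections of distinct hyperplanes. It expands a product of indicators into a telescoping sum, finds the limit of each term after rescaling a thin layer, and then proves continuity by a further change of variables between hyperplanes.

These three steps can be removed by moving one centroid and looking only at the cells of the \emph{other} centroids, each of which has a single moving wall. The remaining cell is recovered by conservation of mass. We borrow this device from semi-discrete optimal transport, where it is used for derivatives in a scalar weight attached to each cell (see Gu et al.\ \cite{Gu} and Gallou\"et et al.\ \cite{GMT}). Here the wall turns as it moves. We write it as a graph over a fixed hyperplane, and a single formula then shows that the derivative exists and is continuous.

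\subsection{Differentiability of $V$}

Some maps in $D$ have centroids on the boundary of $Q$, so we work on a larger open set. Let $O\subset(\R^d)^I$ be the set of maps such that, for all $i\neq k$, the point $x_i$ is neither $x_k$ nor the mirror image of $x_k$ in the hyperplane of a facet of $Q$. This set is open. It contains $D$, because two distinct mirror images lie strictly on opposite sides of the mirror. We write $\sigma$ for the Lebesgue measure on a hyperplane. For $d=1$, both $\sigma$ and the measure $dz$ below are unit point masses.

\begin{lemma}\label{lem:cell}
Let $\phi:Q\to\R$ be continuous. The functions $\Phi_k(x):=\int_{C_k(x)}\phi(\omega)\,d\omega$ are of class $C^1$ on $O$, and for $i\neq k$,
\begin{equation}\label{eq:cell}
\frac{\partial\Phi_k}{\partial x_i}(x)=\int_{F^{ik}_x}\phi(\omega)\,\frac{x_i-\omega}{\norm{x_i-x_k}}\,d\sigma(\omega).
\end{equation}
\end{lemma}

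\begin{proof}
Fix $i\neq k$. Let
\[
A(x):=\{\omega\in Q:\norm{\omega-x_k}\leq\norm{\omega-x_j}\text{ for all }j\neq i,k\}
\]
be the closed cell that $x_k$ would have if $x_i$ were deleted. Let $\psi(x,\omega)$ equal $\phi(\omega)$ on $A(x)$ and $0$ elsewhere in $\R^d$. Then $\psi$ is bounded and \emph{does not depend on $x_i$}. It is jointly continuous at $(x,\omega)$ unless $\omega$ is on the hyperplane of a facet of $Q$, or on some $M^{jk}_x$ with $j\neq i,k$. None of these hyperplanes is $M^{ik}_x$, since none of them reflects $x_k$ to $x_i$. So, for every $x\in O$,
\begin{equation}\label{eq:ae}
\psi\text{ is jointly continuous at $(x,\omega)$ for $\sigma$-almost every }\omega\in M^{ik}_x .
\end{equation}

Near a given map, fix orthonormal coordinates $\omega=(t,z)\in\R\times\R^{d-1}$ and $x_j=(t_j,z_j)$ in which $t_i>t_k$. The one remaining constraint, $\norm{\omega-x_k}\leq\norm{\omega-x_i}$, reads
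\[
t\leq\tau(x,z):=\frac{\norm{x_i}^2-\norm{x_k}^2-2\langle z,z_i-z_k\rangle}{2(t_i-t_k)} .
\]
Thus $p(x,z):=(\tau(x,z),z)$ parametrizes $M^{ik}_x$, and
\begin{equation}\label{eq:tau}
\frac{\partial\tau}{\partial x_i}=\frac{x_i-p}{t_i-t_k},\qquad
d\sigma=\frac{\norm{x_i-x_k}}{t_i-t_k}\,dz .
\end{equation}
By Fubini's theorem, with $Z$ the projection of $Q$ on the $z$-space,
\[
\Phi_k(x)=\int_Z\int_{-\infty}^{\tau(x,z)}\psi\bigl(x,(t,z)\bigr)\,dt\,dz .
\]
Here $x_i$ enters only through the upper limit. Since $\psi$ is bounded and $\tau$ is smooth, the inner integral is locally Lipschitz in $x_i$, uniformly over the compact set $Z$. At each $x$, by \eqref{eq:ae}, the fundamental theorem of calculus applies to it for almost every $z$. Dominated convergence therefore gives
\[
\frac{\partial\Phi_k}{\partial x_i}(x)=\int_Z\psi\bigl(x,p(x,z)\bigr)\,\frac{\partial\tau}{\partial x_i}(x,z)\,dz .
\]
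This is continuous in $x$, again by \eqref{eq:ae} and dominated convergence. It equals the right side of \eqref{eq:cell}, by \eqref{eq:tau} and because $A(x)\cap M^{ik}_x=F^{ik}_x$.

Finally $\Phi_k=\int_Q\phi-\sum_{j\neq k}\Phi_j$, so $\partial\Phi_k/\partial x_k$ also exists and is continuous.
\end{proof}

\begin{theorem}\label{th:grad}
Suppose that $P$ has a density $f$ which is continuous on $Q$. Then $V$ is of class $C^1$ on $O\supset D$, and $\partial V/\partial x_i=S_i+R_i$, where
\begin{align*}
S_i(x)&:=\sum_{k\in I}\Lambda(i-k)\int_{C_k(x)}(x_i-\omega)\,dP(\omega),\\
R_i(x)&:=\sum_{k\neq i}\int_{F^{ik}_x}(h_k-h_i)(x,\omega)\,\frac{x_i-\omega}{\norm{x_i-x_k}}\,f(\omega)\,d\sigma(\omega).
\end{align*}
\end{theorem}

\begin{proof}
We have $V(x)=W(x,x)$, where
\begin{align*}
W(y,x)&:=\sum_{k\in I}\int_{C_k(x)}h_k(y,\omega)f(\omega)\,d\omega\\
&\phantom{:}=\int_Qh_i(y,\omega)f(\omega)\,d\omega+\sum_{k\neq i}\int_{C_k(x)}(h_k-h_i)(y,\omega)f(\omega)\,d\omega .
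\end{align*}
The function $W$ is a polynomial in $y$, and by Lemma \ref{lem:cell} its coefficients are $C^1$ functions of $x$. So $W$ is $C^1$. At $y=x$, the first line gives $\partial W/\partial y_i=S_i$, and the second line with \eqref{eq:cell} gives $\partial W/\partial x_i=R_i$. The chain rule concludes.
\end{proof}

This is the formula of \cite[Theorem 4.2]{Ryn}, which is stated there for the maps of $D$ whose centroids differ in every coordinate. To recover the notation of that paper, put $\vec n^{\,ki}_x:=(x_i-x_k)/\norm{x_i-x_k}$ and substitute
\begin{gather*}
(h_k-h_i)(x,\omega)=\frac12\sum_{j\in I}\bigl(\Lambda(k-j)-\Lambda(i-j)\bigr)\norm{x_j-\omega}^2,\\
\frac{x_i-\omega}{\norm{x_i-x_k}}=\frac12\,\vec n^{\,ki}_x+\frac1{\norm{x_k-x_i}}\Bigl(\frac{x_i+x_k}2-\omega\Bigr).
\end{gather*}
Moreover $F^{ik}_x=\bar C_i(x)\cap\bar C_k(x)$ for $x\in D$: if $x_k$ is a nearest centroid to $\omega\in Q$, then the segment $(\omega,x_k]$ lies in $C_k(x)$.

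The equilibria of the SOM algorithm are the maps at which $S_i(x)=0$ for all $i$. We thus recover the criterion of \cite{Ryn}: an equilibrium in the interior of $D$ can be a local minimum of $V$ only if $R_i(x)=0$ for all $i$.

\subsection{Example of a string with three units}

Take $I=\{1,2,3\}$, with $\Lambda(0)=\Lambda(\pm1)=1$ and $\Lambda(\pm2)=0$. The case of the uniform law on $[0,1]$ is treated in \cite{Ryn}. The criterion fails in every dimension.

\begin{proposition}
For this string, let $f$ be continuous and positive on $Q$. Then no equilibrium $x\in D$ is a critical point of $V$, or a local minimum of $V$ on $D$.
\end{proposition}

\begin{proof}
Every cell has positive mass, so the equation $S_i(x)=0$ makes $x_i$ the mean of a probability density on $Q$. Hence $x$ is interior to $D$, and it is enough to show that the gradient is not zero.

By symmetry, suppose that $\norm{x_1-x_2}\leq\norm{x_3-x_2}$. Let $u:=(x_2-x_1)/\norm{x_2-x_1}$. On $F^{13}_x$ we have $h_3=h_1$. On $F^{12}_x$ we have $h_2-h_1=\frac12\norm{x_3-\omega}^2$ and $\langle x_1-\omega,u\rangle=-\frac12\norm{x_1-x_2}$. Theorem \ref{th:grad} gives
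\begin{equation}\label{eq:string}
\Bigl\langle\frac{\partial V}{\partial x_1}(x),u\Bigr\rangle=-\frac14\int_{F^{12}_x}\norm{x_3-\omega}^2f(\omega)\,d\sigma(\omega).
\end{equation}
The midpoint $m:=(x_1+x_2)/2$ is interior to $Q$, and
\[
\norm{x_3-m}\geq\norm{x_3-x_2}-\norm{x_2-m}\geq\norm{x_2-m}.
\]
Equality throughout would force $x_3=x_1$. So $m$ is strictly closer to $x_1$ and $x_2$ than to $x_3$, and $F^{12}_x$ contains a neighborhood of $m$ in $M^{12}_x$. Thus \eqref{eq:string} is negative.
\end{proof}

Such equilibria exist in every dimension. For the uniform law, take centroids with first coordinates $\frac3{10},\frac12,\frac7{10}$ and all other coordinates $\frac12$. The cells are slabs cut at $\frac25$ and $\frac35$, and each $S_i$ vanishes. For $d=1$, formula \eqref{eq:string} gives $\partial V/\partial x_1=-\frac9{400}$ at this map.

\section{Conclusion}

Each of the two theorems needs only one geometric fact. The bisectors are negligible for $P$, so a continuous truncation of the loss gives consistency. Two distinct hyperplanes meet in a negligible part of each, so one-variable calculus gives the gradient and its continuity. Together the theorems separate the SOM algorithm from the minimization of the distortion. For the string of three units with a positive continuous density, an equilibrium whose centroids are more than $\delta$ apart lies outside the closed set $\bar\chi$. Almost surely, the almost minimizers of the empirical distortion eventually stay away from it.

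\end{document}
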